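# Optimal Submodular Bonuses for Budgeted Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ellipsoidal confidence bonus of online influence maximization is the Euclidean norm of a vector of submodular functions. It is not submodular, so it is replaced by a submodular upper bound before greedy selection. The known replacements are within a factor $\sqrt{|V|}$ of it, or $m$ on seed sets of size $m$. We show that the best possible factor is $\Theta(\min\{|V|^{1/4},\sqrt m\})$, and we attain it in polynomial time. More generally, the $\ell_q$ norm of any number of monotone submodular functions on $n$ elements is within a factor $2n^{(q-1)/(2q)}$ of one submodular function, which is tight up to a constant. We also show that, with value queries to the Euclidean norm, the best approximation factor for maximizing it per unit of cost is $\tilde\Theta(n^{1/4})$. Access to its components gives $O(n^{1/6})$.

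## 1. Introduction

In *online influence maximization* (OIM), an advertiser repeatedly seeds a social network whose transmission probabilities are unknown, and learns from the resulting cascades. In the budgeted version of Perrault et al. (2020), seeds have prices and all rounds share one budget. The quantity to maximize in each round is then the spread per unit of cost.

To explore, the advertiser adds a confidence bonus to the estimated spread. Perrault et al. derive such a bonus from a confidence ellipsoid. It is a weighted Euclidean norm of the probabilities $p_i(S)$ that the seed set $S$ reaches each user $i$. Each $p_i$ is submodular but the norm is not, so the greedy algorithm loses its guarantee. They therefore propose several submodular upper bounds. Two of these come with approximation factors, $|S|$ and $\sqrt{|V|}$, and such a factor appears squared in their regret analysis.

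This raises a question that does not seem to have been asked: *how close to this bonus can a submodular function be?* A sum of submodular functions is submodular, while a maximum of them can be a factor of order $\sqrt n$ away from every submodular function. We determine what happens for every $\ell_q$ norm in between.

### 1.1 Related work on confidence bonuses

Ellipsoidal bonuses for combinatorial semi-bandits go back to Combes et al. (2015) and Degenne and Perchet (2016). For linear rewards the bonus is the square root of a modular function, hence submodular, which Perrault et al. (2019) exploit. This property is lost when arms are triggered through a network. Liu et al. (2022) classify the ellipsoidal method for triggered arms as computationally hard, and use variance-aware intervals instead. To our knowledge, the two factors above are the best known for the bonus itself.

### 1.2 Related work on approximating set functions

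Goemans et al. (2009) used John's ellipsoid to approximate a submodular function within $\sqrt n$ by the square root of a modular function. The argument extends to maxima of modular functions, a class that contains our norms. For that class $\sqrt n$ is tight, by a standard example with $\sqrt n$ disjoint blocks (see Patton et al., 2023, Lemma 2.9). Section 4 adapts this example.

The weights in Section 3.2 come from the variational argument behind the factorization theorem of Lozanovskii (1969). Our $n^{1/6}$ algorithm extends to submodular components the column-selection idea of Chan et al. (2015), who approximate sparse PCA, a squared norm, within $n^{1/3}$. Our query lower bound hides a random set, as in Mirrokni et al. (2008) and Horel and Singer (2016).

### 1.3 Our contributions

We approximate any $\ell_q$ norm of submodular functions by one submodular function (Theorem 1). For OIM, this improves $\sqrt{|V|}$ to $2|V|^{1/4}$ and $m$ to $\sqrt m$. Both factors are optimal up to constants, even when all nodes have been observed equally often (Theorem 2). A maximum of polynomially many submodular functions still loses $\tilde\Omega(|V|^{1/6})$ (Theorem 3). We then determine, up to logarithms, how well the norm can be maximized with value queries, and we do better by using its components (Theorems 4 and 5). Theorem 6 turns these results into efficient rules for choosing seeds.

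## 2. Problem definition

Let $n\triangleq|V|$. Vectors are bold, and $\mathbf e_S$ is the indicator vector of $S\subset V$. We write $f(j)\triangleq f(\{j\})$ and $f(j\mid S)\triangleq f(S\cup\{j\})-f(S)$.

Let $\mathcal F$ be the class of monotone submodular functions on $V$ that vanish at $\emptyset$. It is closed under nonnegative combinations, under restrictions $S\mapsto f(S\cap U)$, and under composition with a concave nondecreasing function vanishing at $0$.

### 2.1 The ellipsoidal bonus

Consider the independent cascade model on $G=(V,E)$ with unknown weights $\mathbf w^\star$, at a round $t\ge3$. Node $i$ has out-degree $d_i$, and its outgoing edges have been observed $N_i\ge1$ times. The empirical weights are $\bar{\mathbf w}$.

Let $p_i(S)$ be the probability that $S$ reaches $i$ under $\bar{\mathbf w}$, and let $\sigma(S)\triangleq\sum_ip_i(S)$. These functions lie in $\mathcal F$. Seeding $S$ costs $c(S)\triangleq c_0+\sum_{j\in S}c_j$, with known costs in $(0,1]$. The bonus of Perrault et al. (2020) is

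$$\mathrm{Bonus}(S)\triangleq\Big(\sum_{i\in V}\gamma_i^2\,p_i(S)^2\Big)^{1/2},\qquad\gamma_i\triangleq n\sqrt{\frac{\delta(t)\,d_i}{N_i}},$$

where $\delta(t)\triangleq2\log t+2(|E|+2)\log\log t+1$. We use two of their results.

**Fact 1** (Perrault et al., 2020, Section 4). *If $\sum_{ij\in E}N_i(w^\star_{ij}-\bar w_{ij})^2\le\delta(t)$, then the true spread satisfies $|\sigma(S;\mathbf w^\star)-\sigma(S)|\le\mathrm{Bonus}(S)$ for all $S$.*

**Fact 2** (Perrault et al., 2020, Proposition 2). *For $f\in\mathcal F$, the ratio greedy algorithm makes $O(n^2)$ evaluations and returns a set $S$ with $f(S)/c(S)\ge(1-1/e)\max_Tf(T)/c(T)$.*

### 2.2 Approximation metric

Given $f_1,\dots,f_D\in\mathcal F$ and $q\in(1,\infty)$, define

$$\mathbf f(S)\triangleq(f_i(S))_{i\le D},\qquad g(S)\triangleq\|\mathbf f(S)\|_q .$$

The function $g$ is monotone and subadditive. The bonus is the case $q=2$ and $f_i=\gamma_ip_i$.

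A *surrogate* of $g$ with *distortion* $\kappa$ is a function $h\in\mathcal F$ such that $g\le h\le\kappa g$. Under a cardinality constraint $m$, we require these inequalities only for $|S|\le m$.

### 2.3 Why distortion matters

Let $\alpha\triangleq1-1/e-\varepsilon$ with $\varepsilon\in(0,1/2)$. Call $S$ *$\kappa$-optimistic* if

$$\frac{\sigma(S)+\kappa\,\mathrm{Bonus}(S)}{c(S)}\ \ge\ \alpha\max_{T}\frac{\sigma(T)+\mathrm{Bonus}(T)}{c(T)}.\tag{1}$$

If $h$ is a surrogate of the bonus with distortion $\kappa$, one greedy run on $\sigma+h$ finds such a set. Let $\lambda^\star\triangleq\max_T\sigma(T;\mathbf w^\star)/c(T)$. Under the hypothesis of Fact 1, inequality (1) gives

$$\alpha\lambda^\star c(S)-\sigma(S;\mathbf w^\star)\le(1+\kappa)\,\mathrm{Bonus}(S).$$

The left side is the gap that the round contributes to the approximation regret.

## 3. A surrogate for norms of submodular functions

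We build two submodular lower bounds on $g$. The first is accurate on small sets. The second accounts for all but a few elements of any set.

### 3.1 Small sets

Define

$$\tilde f_i(S)\triangleq\int_0^\infty f_i\big(\{j\in S: f_i(j)^{q-1}>u\}\big)\,du,\qquad Q(S)\triangleq\Big(\sum_i\tilde f_i(S)\Big)^{1/q}.$$

**Proposition 1.** *We have $Q\in\mathcal F$, and $Q(S)\le g(S)\le|S|^{1-1/q}Q(S)$ for all $S$.*

The proof is in Appendix A.

### 3.2 Large sets

Elements with $g(j)=0$ affect no $f_i$, so we discard them. For $\mathbf z\in\mathbb R_+^V$, let $\hat f_i(\mathbf z)\triangleq\int_0^\infty f_i(\{j:z_j>u\})\,du$ be the Lovász extension of $f_i$. Let $\mathbf z^\star$ minimize

$$\Phi(\mathbf z)\triangleq\frac1q\sum_i\hat f_i(\mathbf z)^q-\frac1n\sum_{j\in V}\log z_j$$

over $(0,\infty)^V$, and set

$$M(S)\triangleq\sum_i\hat f_i(\mathbf z^\star)^{q-1}f_i(S).$$

**Proposition 2.** *The minimizer $\mathbf z^\star$ exists, $M\in\mathcal F$, and $M\le g$. For every $S\subset V$ and every real $k>0$, there is a set $A\subset S$ with*

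$$|A|\le k\qquad\text{and}\qquad g(S\setminus A)\le(n/k)^{1-1/q}M(S).$$

The proof is in Appendix B. The two propositions balance at $k=\sqrt n$, which gives our main result.

**Theorem 1.** *The function $h\triangleq n^{(q-1)/(2q)}(Q+M)$ belongs to $\mathcal F$ and satisfies*

$$g\le h\le2n^{(q-1)/(2q)}g .$$

*For fixed $q$, given value oracles for the $f_i$, a surrogate with distortion $3n^{(q-1)/(2q)}$ can be built and evaluated in time polynomial in $n$ and $D$.*

The proof is in Appendix C. The distortion does not depend on the number of components, and it has no logarithmic factor.

### 3.3 Two new bonuses

For the ellipsoidal bonus, $M$ is a weighted spread, and

$$Q(S)^2=\sum_i\gamma_i^2\ \mathbb E\big[\max\{p_i(j): j\in S,\ j\text{ reaches }i\}\big],$$

with $\max\emptyset=0$. Continuing the numbering of Perrault et al., we obtain:

- $\mathrm{Bonus}_6\triangleq|V|^{1/4}(Q+M)$, with distortion $2|V|^{1/4}$. Their $\mathrm{Bonus}_2$ has the factor $\sqrt{|V|}$.
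- $\mathrm{Bonus}_7\triangleq\sqrt m\,Q$, with distortion $\sqrt m$ under the cardinality constraint $m$. Their $\mathrm{Bonus}_1$ has the factor $m$.

## 4. Lower bounds on the distortion

### 4.1 One submodular function

The hard networks below have equal counters, as happens after seeding all of $V$ for $N$ rounds. The function $h$ need not be monotone or efficiently computable.

**Theorem 2.** *Let $r\ge2$ be an integer.*

*(a) There is a network with $r^2+r$ nodes and equal counters with the following property. If $h$ is submodular and $h\ge\mathrm{Bonus}$ on all sets of size at most $2r$, then some set $T$ of size $r$ has $h(T)\ge\frac14\sqrt r\,\mathrm{Bonus}(T)>0$.*

*(b) For every $q$, there are $r$ modular functions on $r^2$ elements whose $\ell_q$ norm has the same property, with the factor $(1-1/e)r^{1-1/q}$.*

The proof is in Appendix D. The sum $\sum_if_i$ is always a surrogate with distortion $D^{1-1/q}$. Combining this with Proposition 1 and Theorem 1, and padding the examples with null elements and components, we find that the optimal worst-case distortion is

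$$\Theta\big(\min\{D,\ m,\ \sqrt n\}^{1-1/q}\big),$$

with absolute constants. For the ellipsoidal bonus it is $\Theta(\min\{\sqrt m,|V|^{1/4}\})$.

**Remark 1.** Greedy needs only the whole index to be submodular, so one might hope that $\sigma$ compensates for the bonus. In the network of (a), however, $\sigma(T)=r+1\le\mathrm{Bonus}(T)$ whenever $N\le r^3$. A submodular $h$ with $\sigma+\mathrm{Bonus}\le h\le\sigma+\kappa\,\mathrm{Bonus}$ then requires $\kappa\ge\sqrt r/4-1$.

### 4.2 Several submodular functions

An efficient policy could run greedy on several bonuses and keep the best result. This amounts to approximating $g$ by a maximum of submodular functions. For instance, the inequality $\|\mathbf v\|_2^2\le\|\mathbf v\|_1\|\mathbf v\|_\infty$ gives the factor $D^{1/4}$ with $D+1$ functions. A polynomial loss remains unavoidable.

**Theorem 3.** *(a) For every integer $r\ge2$, there is a network with $r^3+r^2$ nodes and equal counters with the following property. If $h_1,\dots,h_K\in\mathcal F$ satisfy $\mathrm{Bonus}\le\max_lh_l\le\kappa\,\mathrm{Bonus}$, then*

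$$\kappa\ge\frac{\sqrt r}{3(7+\log_2K)}.$$

*(b) If $q=2$ and the $f_i$ are modular, there are $n+2$ functions $h_l\in\mathcal F$ with $g\le\max_lh_l\le2n^{1/6}g$.*

The proof is in Appendix E.

## 5. Maximizing the bonus directly

In their experiments, Perrault et al. also apply greedy to the index with the non-submodular bonus, without a guarantee. We now ask what methods of this kind can achieve. In this section $q=2$.

### 5.1 Algorithm design

Algorithm 1 runs greedy on $g^2$ from several starting sets of cheap elements. A good starting set raises the relevant components, and so makes their marginal gains visible in $g^2$.

> **Algorithm 1.** Greedy for the ratio $g/c$, with integer parameter $k$.
>
> For each $b\in\{2^lc_j: j\in V\cup\{0\},\ 0\le l\le\lceil\log_2(n+1)\rceil\}$:
>
> 1. Let $U\triangleq\{j\in V:c_j\le b\}$. Split $\{j\in V:c_j\le b/k\}$ into $\lceil n/k\rceil$ possibly empty groups of size at most $k$.
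> 2. From each group, grow a chain of sets up to $U$. At the current set $S$, add an element $j\in U\setminus S$ maximizing $(g(S\cup\{j\})^2-g(S)^2)/c_j$. Record every set of the chain.
> 3. *(Optional.)* For each set $S$ of these chains and each $j\in V$, run ratio greedy on $T\mapsto\langle\mathbf f(j\mid S),\mathbf f(T)\rangle$. Record its output.
>
> Return the recorded set with the largest ratio $g/c$.

**Theorem 4.** *Algorithm 1 is deterministic and runs in polynomial time.*

*(a) Without Step 3 and with $k=\lceil n^{1/2}\rceil$, it queries only $g$ and approximates $\max g/c$ within $O(n^{1/4})$.*

*(b) With Step 3 and $k=\lceil n^{2/3}\rceil$, it approximates $\max g/c$ within $O(n^{1/6})$.*

The proof is in Appendix F.

### 5.2 Is access to the components necessary?

The exponent in part (a) is optimal for general submodular components, even when there are only two.

**Theorem 5.** *Let $n$ be a sufficiently large perfect square, with $c_0=1$ and $c_j=1/\sqrt n$ for $j\in V$. Consider a randomized algorithm that makes at most $2^{(\log n)^{3/2}}/10$ value queries to $g$. There is an instance with $D=2$ on which, with probability at least $3/4$, its ratio falls short of $\max g/c$ by a factor of at least $n^{1/4}/(10\log^2n)$.*

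The proof is in Appendix G. This obstruction differs from that of Theorem 2: here $g$ is within $\sqrt2$ of the submodular function $f_1+f_2$, which the algorithm cannot query.

### 5.3 Efficient optimistic seed sets

The probabilities $p_i$ are hard to compute exactly, but simulation suffices.

**Theorem 6.** *With probability at least $1-\xi$, a $\kappa$-optimistic seed set can be computed in time polynomial in $|V|$, $\log t$, $1/\varepsilon$ and $\log(1/\xi)$. One greedy run on a surrogate gives $\kappa=3|V|^{1/4}$. Algorithm 1 gives $\kappa=O(|V|^{1/6}/\varepsilon)$.*

The proof is in Appendix H. Both rules meet the efficiency requirement of Perrault et al.

## 6. Discussion and Future work

We have determined, up to a constant, how closely one submodular function can follow the ellipsoidal bonus, and likewise for every $\ell_q$ norm. These results concern the choice made in a single round, and we claim no new regret rate. In particular, Theorems 2 and 3 are not regret lower bounds. The $\mathrm{Bonus}_4$ of Perrault et al., for example, is analyzed without a pointwise approximation factor.

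Two exponents remain open. For a maximum of polynomially many submodular functions, the best distortion lies between $\tilde\Omega(n^{1/6})$ and $O(n^{1/4})$, and we reach the lower exponent only for modular components. We also do not know whether $n^{1/6}$ is optimal in Theorem 4(b).

## A. Proof of Proposition 1

Each $\tilde f_i$ is a nonnegative combination of restrictions of $f_i$, so it lies in $\mathcal F$. Since $x\mapsto x^{1/q}$ is concave and increasing, $Q\in\mathcal F$.

Fix $i$ and $S\ne\emptyset$. The integrand defining $\tilde f_i(S)$ is at most $f_i(S)$, and it vanishes for $u\ge f_i(S)^{q-1}$. Hence $\tilde f_i(S)\le f_i(S)^q$.

For the other direction, order $S$ arbitrarily, and let $x_j$ be the marginal gain of $j$ over its predecessors. Then $0\le x_j\le f_i(j)$ and $\sum_{j\in S}x_j=f_i(S)$. By submodularity, $f_i(A)\ge\sum_{j\in A}x_j$ for every $A\subset S$. Applying this inside the integral, and then using convexity,

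$$\tilde f_i(S)\ge\sum_{j\in S}x_jf_i(j)^{q-1}\ge\sum_{j\in S}x_j^q\ge\frac{f_i(S)^q}{|S|^{q-1}}.$$

Sum both bounds over $i$ and take $q$-th roots. ∎

## B. Proof of Proposition 2

**Fact 3** (Lovász, 1983). *For $f\in\mathcal F$, the extension $\hat f$ is monotone, positively homogeneous and subadditive on $\mathbb R_+^V$, and $\hat f(\mathbf e_S)=f(S)$. Its value and a subgradient at any point can be computed from $n$ values of $f$.*

**Existence.** We have $\hat f_i(\mathbf z)\ge z_jf_i(j)$, so

$$\sum_i\hat f_i(\mathbf z)^q\ge(g(j)z_j)^q\quad\text{for every }j.\tag{2}$$

Thus $\Phi(\mathbf z)\ge\frac1n\sum_j\big[(g(j)z_j)^q/q-\log z_j\big]$. Each term is bounded below and tends to infinity as $z_j\to0$ or $z_j\to\infty$. The minimum is therefore attained.

**Optimality conditions.** Differentiating $s\mapsto\Phi(s\mathbf z^\star)$ at $s=1$ gives

$$\sum_i\hat f_i(\mathbf z^\star)^q=1.\tag{3}$$

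Hölder's inequality then gives $M\le g$. Also $M\in\mathcal F$, as a nonnegative combination of the $f_i$.

For $s>0$, Fact 3 gives $\hat f_i(\mathbf z^\star+s\mathbf e_S)\le\hat f_i(\mathbf z^\star)+sf_i(S)$. Hence, as $s\downarrow0$,

$$0\le\Phi(\mathbf z^\star+s\mathbf e_S)-\Phi(\mathbf z^\star)\le s\Big(M(S)-\frac1n\sum_{j\in S}\frac1{z_j^\star}\Big)+o(s).$$

It follows that

$$\sum_{j\in S}\frac1{z^\star_j}\le nM(S)\quad\text{for every }S.\tag{4}$$

**The split.** The case $S=\emptyset$ is trivial. Otherwise $M(S)>0$ by (4). Put

$$\theta\triangleq\frac k{nM(S)},\qquad A\triangleq\{j\in S:z^\star_j<\theta\}.$$

By (4), $|A|/\theta\le nM(S)$, that is, $|A|\le k$. Since $\theta\mathbf e_{S\setminus A}\le\mathbf z^\star$, we have $f_i(S\setminus A)\le\hat f_i(\mathbf z^\star)/\theta$ for every $i$. Therefore

$$g(S\setminus A)^q\le\sum_i\Big(\frac{\hat f_i(\mathbf z^\star)}\theta\Big)^{q-1}f_i(S)=\theta^{1-q}M(S)=\Big(\frac nk\Big)^{q-1}M(S)^q.\qquad∎$$

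## C. Proof of Theorem 1

Apply Proposition 2 with $k=\sqrt n$. By subadditivity of $g$ and Proposition 1,

$$g(S)\le g(A)+g(S\setminus A)\le n^{(q-1)/(2q)}\big(Q(A)+M(S)\big)\le h(S).$$

The upper bound on $h$ follows from $Q\le g$ and $M\le g$.

**Computation.** Evaluating $Q$ takes $O(nD)$ oracle calls, so it remains to approximate the weights of $M$. Use the variables $\zeta_j\triangleq g(j)z_j$. By (2) and (3), $\zeta_j^\star\le1$. By (4) and $M(j)\le g(j)$, $\zeta^\star_j\ge1/n$.

The function $\|(\hat f_i(\mathbf z))_i\|_q$ is monotone, subadditive and at most $\|\boldsymbol\zeta\|_1$. So on the box $[1/n,1]^V$, the objective $\Phi$ has a Lipschitz constant polynomial in $n$. Its first term is convex, and its logarithmic term makes it $(1/n)$-strongly convex there.

Let $\eta\triangleq1/(3q)$. The ellipsoid method (Grötschel et al., 1988) finds, in polynomial time, a point of the box whose value is within $\eta^2/(2n^3)$ of the minimum. By strong convexity, $\|\boldsymbol\zeta-\boldsymbol\zeta^\star\|_2\le\eta/n$. Hence $(1-\eta)\mathbf z^\star\le\mathbf z\le(1+\eta)\mathbf z^\star$.

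Define $M'$ like $M$, with $\mathbf z/(1-\eta)$ in place of $\mathbf z^\star$. By monotonicity and homogeneity,

$$M\le M'\le\Big(\frac{1+\eta}{1-\eta}\Big)^{q-1}M\le e^{2/3}M\le2M .$$

So $n^{(q-1)/(2q)}(Q+M')$ is a surrogate with the stated distortion. ∎

## D. Proof of Theorem 2

### D.1 Preliminaries

For $\ell\ge r$, define a network $G(r,\ell)$ with disjoint blocks $J_1,\dots,J_\ell$ of $r$ nodes each, and one additional hub per block. Every node of $J_i$ has a single outgoing edge, of weight $1/r$, to the $i$-th hub. Every hub has $r^2$ outgoing edges, of weight $0$, to block nodes. All counters equal $N$, a multiple of $r$.

Let $g$ be the bonus divided by $n\sqrt{\delta(t)/N}$. For a set $S$ of block nodes,

$$g(S)^2=|S|+r^2\sum_{i\le\ell}\Big(1-(1-1/r)^{|S\cap J_i|}\Big)^2 .$$

Consequently,

$$g(S)=\sqrt{2|S|}\quad\text{if $S$ has at most one node in each block,}\tag{5}$$

$$g(S)\ge(1-1/e)\,r\sqrt a\quad\text{if $S$ contains $a$ whole blocks.}\tag{6}$$

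Given a submodular $h$, build its *greedy transversal* $T\triangleq T_\ell$ as follows. Start from $T_0=\emptyset$, and obtain $T_i$ by adding a node $j\in J_i$ that maximizes $h(j\mid T_{i-1})$. Denote this maximum by $x_i$.

### D.2 Main proof

(a) Take $G(r,r)$ and $H\triangleq(1-1/e)r$, with $h$ scaled like $g$. The set $T_{i-1}\cup J_i$ has fewer than $2r$ nodes, so $h(T_{i-1}\cup J_i)\ge H$ by (6). Submodularity gives $rx_i\ge H-h(T_{i-1})$, that is,

$$H-h(T_i)\le(1-1/r)\big(H-h(T_{i-1})\big).$$

Since $h(\emptyset)\ge0$, iterating gives $h(T)\ge(1-1/e)H$. By (5),

$$\frac{h(T)}{g(T)}\ge(1-1/e)^2\sqrt{r/2}\ge\frac{\sqrt r}4 .$$

(b) Take only the $r$ blocks, with $f_i(S)\triangleq|S\cap J_i|$. The same argument applies with $H=r$, and now $g(T)=r^{1/q}$. ∎

## E. Proof of Theorem 3

**Fact 4** (Dubhashi and Panconesi, 2009, Theorem 1.1). *If $X$ is a sum of independent $[0,1]$-valued variables and $u>2e\,\mathbb E[X]$, then $\mathbb P[X>u]\le2^{-u}$.*

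(a) Take $G(r,r^2)$ with the scaling of Appendix D. Let $h\triangleq h_l/\kappa$ for some $l$, so that $h\le g$. By (5), its greedy transversal satisfies $0\le x_i\le\sqrt2$ and $\sum_ix_i=h(T)\le\sqrt2\,r$.

For $I\subset[r^2]$, let $S_I\triangleq\bigcup_{i\in I}J_i$. Monotonicity and submodularity give

$$h(S_I)\le h(T)+\sum_{j\in S_I}h(j\mid T)\le\sqrt2\,r\Big(1+\sum_{i\in I}\frac{x_i}{\sqrt2}\Big).$$

Put each index in $I$ independently with probability $1/r$. The last sum has mean at most $1$. By Fact 4, it exceeds $6+\log_2K$ with probability at most $1/(64K)$. Moreover $\mathbb P[|I|\ge r]\ge1/2$, because an integer mean of a binomial variable is also a median.

A union bound over $l$ thus gives a set $I$ with $|I|\ge r$ for which, by (6),

$$(1-1/e)\,r^{3/2}\le g(S_I)\le\max_lh_l(S_I)\le\kappa\sqrt2\,r\,(7+\log_2K).$$

The claim follows since $(1-1/e)/\sqrt2\ge1/3$.

(b) For modular components, $Q(S)^2=\sum_{j\in S}g(j)^2$. Define $P_j(S)\triangleq\langle\mathbf f(j),\mathbf f(S)\rangle/g(j)$, and let $P\triangleq\max\{Q,M,P_1,\dots,P_n\}$. These $n+2$ functions lie in $\mathcal F$, and $P\le g$ by Propositions 1 and 2 and the Cauchy–Schwarz inequality.

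Apply Proposition 2 with $k=n^{2/3}$. Then $g(S\setminus A)\le n^{1/6}P(S)$, and

$$g(A)^2=\sum_{j\in A}g(j)P_j(A)\le\sqrt k\,Q(S)\,P(S)\le n^{1/3}P(S)^2 .$$

Hence $g\le2n^{1/6}P$. Multiplying each function by $2n^{1/6}$ finishes the proof. ∎

## F. Proof of Theorem 4

There are $O(n\log n)$ values of $b$, each with at most $n$ chains of at most $n+1$ sets. The running time is therefore polynomial.

Let $O$ maximize $g/c$, and let $\Lambda$ be the ratio of the output. The cost $c(O)$ lies between its largest term and $n+1$ times that term. So some enumerated $b$ satisfies $c(O)\le b\le2c(O)$. Fix this $b$, and set

$$r\triangleq\lceil n/k\rceil,\qquad Z\triangleq4b\Lambda\le8\Lambda\,c(O).$$

**A set with small gains.** We claim that every chain contains a set $S$ with

$$g(S)\le Z,\qquad\sum_{j\in O}\big(g(S\cup\{j\})^2-g(S)^2\big)\le Z^2.\tag{7}$$

The starting group $R$ has $c(R)\le c_0+b\le2b$. If the total cost added along the chain is below $b$, take $S=U$, which contains $O$ and costs at most $3b$.

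Otherwise, let $S'$ be the first set at which the added cost reaches $b$. Then $c(S')\le4b$, so $g(S')\le Z$. Some step up to $S'$ therefore increases $g^2$ by at most $Z^2/b$ per unit of cost. Let $S$ be the set just before that step. By the greedy rule, adding any $j\in U$ to $S$ increases $g^2$ by at most $c_jZ^2/b$. Summing over $O\subset U$ proves (7).

Write $\mathbf v\triangleq\mathbf f(S)$ and $\mathbf u_j\triangleq\mathbf f(j\mid S)$. These vectors are nonnegative, and (7) reads

$$\|\mathbf v\|_2\le Z,\qquad2\sum_{j\in O}\langle\mathbf v,\mathbf u_j\rangle+\sum_{j\in O}\|\mathbf u_j\|_2^2\le Z^2.\tag{8}$$

By monotonicity and submodularity, for all $A\subset O$ we have, coordinatewise,

$$\mathbf f(A)\le\mathbf v+\sum_{j\in A}\mathbf u_j.\tag{9}$$

**Cheap elements.** Let $O_1\triangleq\{j\in O:c_j\le b/k\}$. The $r$ groups cover $O_1$, so $\sum_R\mathbf f(R)\ge\mathbf f(O_1)$. Some group $R$ thus has $\langle\mathbf f(R),\mathbf f(O_1)\rangle\ge g(O_1)^2/r$. We use its chain from now on. Since $\mathbf f(R)\le\mathbf v$, inequalities (8) and (9) give

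$$\frac{g(O_1)^2}r\le\Big\langle\mathbf v,\ \mathbf v+\sum_{j\in O_1}\mathbf u_j\Big\rangle\le\frac32Z^2 .$$

**Expensive elements.** Let $O_2\triangleq O\setminus O_1$. Then $|O_2|\le k$, so $\sum_{j\in O_2}\|\mathbf u_j\|_2\le\sqrt k\,Z$ by (8). By (9), $g(O_2)\le(1+\sqrt k)Z$. Therefore

$$\frac{g(O)}{c(O)}\le8\Lambda\big(1+\sqrt k+\sqrt{3r/2}\big),$$

which proves (a).

For (b), let $T_j$ be the output of Step 3 for $S$ and $j$. By Fact 2 and the Cauchy–Schwarz inequality,

$$(1-1/e)\frac{\langle\mathbf u_j,\mathbf f(O_2)\rangle}b\le\frac{\langle\mathbf u_j,\mathbf f(T_j)\rangle}{c(T_j)}\le\Lambda\|\mathbf u_j\|_2 .$$

So $\langle\mathbf u_j,\mathbf f(O_2)\rangle\le Z\|\mathbf u_j\|_2$. Taking the inner product of (9) with $\mathbf f(O_2)$ gives

$$g(O_2)^2\le Z\,g(O_2)+\sqrt k\,Z^2 .$$

Hence $g(O_2)\le(1+k^{1/4})Z$, and

$$\frac{g(O)}{c(O)}\le8\Lambda\big(1+k^{1/4}+\sqrt{3r/2}\big)=O(n^{1/6})\,\Lambda.\qquad∎$$

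## G. Proof of Theorem 5

The first component counts the elements of a hidden set. The second cancels its contribution to $g^2$ unless that count is unusually large.

**The instance.** Logarithms are natural. Set

$$r\triangleq\sqrt n,\qquad\beta\triangleq6/r,\qquad L\triangleq(\log n)^{3/2},\qquad\eta\triangleq1/\log n .$$

For $s\in[0,n]$, define

$$\tau(s)\triangleq L+\beta s,\qquad\mu(s)\triangleq60\,\tau(s)^{-\eta}\log n,\qquad\phi(s)\triangleq\mu(s)\tau(s)^2/\beta .$$

For large $n$ we have $\beta,\eta<1$ and $6\le\tau\le n$. Hence $20\le\eta\mu\le60$. Differentiation gives

$$\phi'=(2-\eta)\mu\tau,\qquad\phi''=(2-\eta)(1-\eta)\beta\mu .$$

For $x,y\ge0$ with $s=x+y\le n$, define

$$H(x,y)\triangleq x^2-(x-\tau(s))_+^2,\qquad\Psi(x,y)\triangleq\phi(s)-H(x,y).$$

Given $O\subset V$, let

$$f_1(S)\triangleq|S\cap O|,\qquad f_2(S)\triangleq\sqrt{\Psi(|S\cap O|,\,|S\setminus O|)}\quad(S\ne\emptyset),$$

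and $f_2(\emptyset)\triangleq0$. For $S\ne\emptyset$,

$$g(S)^2=\phi(|S|)+\big(|S\cap O|-\tau(|S|)\big)_+^2.\tag{10}$$

**The function $f_2$ lies in $\mathcal F$.** Since $\beta x\le\tau$, we have $0\le H\le2x\tau\le2\tau^2/\beta$. Thus $0<\Psi\le\phi$.

The function $H$ is continuously differentiable, and both its partial derivatives are at most $2\min\{x,\tau\}+2\beta(x-\tau)_+\le4\tau$. So both partial derivatives of $\Psi$ are at least $\phi'-4\tau>0$.

Where $x<\tau$ we have $H=x^2$, and where $x>\tau$ we have $H=2x\tau-\tau^2$. In both regions, every second partial derivative of $H$ is at least $-2\beta^2$. Hence, for $a,a'\in\{x,y\}$ and off the line $x=\tau$,

$$\begin{aligned}
\Psi_a\Psi_{a'}-2\Psi\Psi_{aa'}&\ge(\phi'-4\tau)^2-2\phi\,(\phi''+2\beta^2)\\
&\ge\tau^2\big[(2-\eta)^2\mu^2-16\mu-(2-\eta)(2-2\eta)\mu^2-4\beta\mu\big]\\
&\ge\tau^2\mu\,(\eta\mu-20)\ \ge\ 0 .
\end{aligned}$$

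So all second partial derivatives of $\sqrt\Psi$ are nonpositive off that line. The line is parallel to neither axis, and the first derivatives are continuous across it. Both partial derivatives of $\sqrt\Psi$ are therefore positive and nonincreasing in each variable. It follows that the associated set function is monotone and submodular. Lowering its value at $\emptyset$ to $0$ preserves both properties.

**Hiding the set.** Put each element in $O$ independently with probability $1/r$. Let $g_0(S)\triangleq\sqrt{\phi(|S|)}$ for $S\ne\emptyset$, and $g_0(\emptyset)\triangleq0$. For each fixed $S$, Fact 4 and (10) give

$$\mathbb P[g(S)\ne g_0(S)]=\mathbb P\big[|S\cap O|>\tau(|S|)\big]\le2^{-L}.$$

Fix the algorithm's random bits and run it with answers from $g_0$, within its query limit. Its queries and its output $S$ do not depend on $O$. With probability at least $9/10-o(1)$, the functions $g$ and $g_0$ agree on all these sets, and $|O|\ge r/2$. On this event, the run on $g$ also returns $S$.

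Since $\tau(|S|)\le L\,c(S)$ and $\mu/\beta\le10r\log n$,

$$\frac{g(S)}{c(S)}\le L\sqrt{10r\log n}=\sqrt{10r}\,\log^2n .$$

On the other hand,

$$\frac{g(O)}{c(O)}\ge\frac{|O|}{1+|O|/r}\ge\frac r3 .$$

These bounds differ by a factor of at least $\sqrt r/(10\log^2n)$. By averaging, some fixed $O$ makes the algorithm lose this factor with probability at least $3/4$. ∎

## H. Proof of Theorem 6

**Exact oracles.** Let $g=\mathrm{Bonus}$ and $\lambda\triangleq\max_T(\sigma(T)+g(T))/c(T)$. By Theorem 1 and Fact 2, greedy on $\sigma+h$, with $h$ the computable surrogate, satisfies (1) with $\kappa=3n^{1/4}$ and the factor $1-1/e$.

For the second rule, let $S_1$ be the output of ratio greedy on $\sigma$. Let $S_2$ be the output of Algorithm 1, with approximation factor $\rho=O(n^{1/6})$. Then

$$\lambda\le\frac1{1-1/e}\cdot\frac{\sigma(S_1)}{c(S_1)}+\rho\,\frac{g(S_2)}{c(S_2)} .$$

Set $\kappa\triangleq2\rho/\varepsilon$. If the second term is at least $\varepsilon\lambda/2$, then $\kappa g(S_2)/c(S_2)\ge\lambda$. Otherwise $\sigma(S_1)/c(S_1)\ge(1-1/e-\varepsilon/2)\lambda$. So whichever set has the larger value of $(\sigma+\kappa g)/c$ satisfies (1) with the factor $1-1/e-\varepsilon/2$.

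**Simulation.** Put $\eta\triangleq\varepsilon/(4n+4\kappa\|\boldsymbol\gamma\|_2)$. Draw $\lceil\log(n2^{n+1}/\xi)/(2\eta^2)\rceil$ independent live-edge graphs from $\bar{\mathbf w}$, and replace each $p_i$ by its empirical version. This version lies in $\mathcal F$ and can be evaluated exactly. Since $\|\boldsymbol\gamma\|_2\le n\sqrt{\delta(t)|E|}$, the number of graphs is polynomial in the stated parameters.

By Hoeffding's inequality and a union bound, with probability at least $1-\xi$ every $p_i(S)$ is estimated within $\eta$. Both $\sigma+g$ and $\sigma+\kappa g$ are then estimated within $\varepsilon/4$. This is also a relative error bound, because $\sigma(S)\ge1$ for $S\ne\emptyset$ and all these functions vanish at $\emptyset$.

Applying either rule to the empirical functions thus gives (1) for the true ones, with the factor

$$\Big(1-\frac1e-\frac\varepsilon2\Big)\frac{1-\varepsilon/4}{1+\varepsilon/4}\ \ge\ \alpha.\qquad∎$$
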